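# The Price of Compromise in Convex Distributionally Robust Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

As its level of robustness grows, a distributionally robust stochastic program (DRSP) moves from minimizing the nominal expected cost to minimizing the worst-case cost. We ask how good a compromise it offers between the two. Given any feasible decision, does some level yield an optimal solution whose nominal and worst-case costs are both within a fixed factor of that decision's? We call the best such factor the *price of compromise* and study it for convex programs with bounded nonnegative costs and $\phi$-divergence ambiguity sets.

For the variation distance the price is exactly $4/3$, with a matching lower bound from two-product capacitated newsvendor problems. For the Cressie–Read divergence of order $k<1$ it is exactly $[1-d(d+1)^{-1-1/d}]^{-1}$ with $d=1/(1-k)$, an expression familiar as the price of anarchy in selfish routing. In both cases we also find all achievable pairs of factors for the two costs. For a general divergence, the price is finite if and only if $\phi$ grows at most linearly. With $N$ equally likely scenarios, it is asymptotic to $\log N/\log\log N$ for the Kullback–Leibler divergence and to $N^{1/3}/3$ for Pearson's $\chi^2$. Finally, for the variation distance we give sharp guarantees for the level that equalizes the nominal and worst-case regrets.

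## 1 Introduction

A planner with an imperfect demand forecast may judge an order by two numbers: its expected cost if the forecast is right, and its cost if the worst demand occurs. Classical stochastic programming (SP) minimizes the first number, and classical robust optimization (RO) minimizes the second. A DRSP links the two models through a single parameter, the *level of robustness*, which is the radius of a ball of distributions around the forecast.

Rahimian et al. (2017) analyze this link for the single-product newsvendor with variation distance. They show that the optimal order travels from the SP order to the RO order as the level increases. They measure its losses in the two classical models by the *nominal regret* and the *worst-case regret*, and they propose the level that equalizes these regrets as a guide for the decision maker.

Such a rule compares DRSP solutions with one another. It does not say whether a decision that the DRSP never selects is better on both counts. With one product this cannot happen, because the optimal orders fill the interval between the SP and RO orders. With two products it can. We give an example in which one order is almost optimal for SP and RO simultaneously, while every DRSP solution, at every level, costs at least one third more than the optimum in one of the two models. Our goal is to determine how large this loss can be and how it depends on the distance that defines the ambiguity set.

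### 1.1 The Setting

We consider a decision maker who (i) chooses from a compact convex set, (ii) faces a bounded nonnegative cost that is convex in the decision, and (iii) protects against a $\phi$-divergence ball around a nominal distribution. The level of robustness, and the solution in case of ties, may be chosen in the most favorable way. Any loss that remains is therefore due to the shape of the ambiguity set.

### 1.2 Contributions and Summary of Main Results

Within this setting, we obtain the following.

- (i) *Exact guarantees.* For the variation distance and the Cressie–Read divergences of order $k<1$, we find all pairs of factors within which DRSP solutions can always match the nominal and worst-case costs of a given decision (Theorems 1 and 2). The price of compromise is $4/3$ for the variation distance and the Burg entropy, about $1.626$ for the Hellinger distance, and $27/23$ for Neyman's $\chi^2$.
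- (ii) *Divergences with a finite price.* The price is finite exactly when $\lim_{t\to\infty}\phi(t)/t<\infty$ (Theorem 3). For each Cressie–Read order $k\ge1$, we find its asymptotic growth, including the leading constant, in the number of equally likely scenarios (Theorem 4).
- (iii) *Quality of the indifference level.* Under the variation distance, the equalized regret exceeds the larger regret of any other decision by at most a quarter of that decision's cost range. No rule for choosing the level achieves a smaller constant (Theorem 5).

### 1.3 Literature Review

We discuss work on (i) the trade-off between nominal and worst-case cost, (ii) comparisons of DRSP with the classical models, and (iii) the tools that we use.

The trade-off goes back to the restricted Bayes problem of Hodges and Lehmann (1952). Chassein and Goerigk (2016) study it as a bicriteria problem in robust optimization. In convex problems its efficient frontier is generated by weighted sums of the two costs, that is, by contamination neighborhoods. A divergence-based objective is generally not a function of these two costs, so that theory does not tell us how efficient its minimizers are.

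The closest work is Rahimian et al. (2017), whose journal version is Rahimian et al. (2019). We take the two regrets and the indifference level from it. Gotoh et al. (2021, 2025) use small-radius expansions to relate DRSP solutions to a frontier between nominal performance and local sensitivity. Meng et al. (2026) bound how well the segment between the SP and RO solutions approximates a Wasserstein DRSP. Aigner et al. (2026) bound the gain from replacing the nominal decision by the DRSP decision. The last two papers evaluate decisions built from the classical models in the DRSP objective. We evaluate DRSP decisions in both classical objectives, against every feasible competitor and over all levels. To our knowledge, sharp factors for this comparison have not been obtained before.

Duality for $\phi$-divergence balls is standard (Ben-Tal et al., 2013). So is the fact that a variation ball contains a contamination neighborhood; see Chen et al. (2026) for a recent account. The growth condition in Theorem 3 is the one under which Bayraksan and Love (2015) say that a divergence can "pop" scenarios. For integer $d$, the constant in Theorem 2 is the price of anarchy for polynomial latencies of degree $d$ with nonnegative coefficients (Roughgarden, 2003). Our upper bound there combines an equilibrium condition with a scalar inequality, a method borrowed from the routing analysis of Correa et al. (2004).

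### 1.4 Organization

Section 2 presents the model and the main example. Section 3 defines the price of compromise and gives the exact guarantees. Section 4 treats general divergences and finitely many scenarios. Section 5 returns to the regrets, Section 6 illustrates the results, and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Problem Formulation and Assumptions

### 2.1 Problem Setup

Let $\xi\in\Omega$ have nominal distribution $\mathbb P_0$, which may be discrete or continuous, and let $\mathbb E$ denote expectation under $\mathbb P_0$. Throughout, $\phi:[0,\infty)\to[0,\infty]$ is convex and finite on $(0,\infty)$, with $\phi(0)=\lim_{t\downarrow0}\phi(t)$, $\phi(1)=0$, and $\phi(t)>0$ for $t\ne1$.

We represent distributions by their densities $w$ with respect to $\mathbb P_0$. For a level $\gamma\in[0,\infty]$, the ambiguity set is

$$\mathcal W_\gamma:=\{w\ge0:\ \mathbb E[w]=1,\ \mathbb E[\phi(w)]\le\gamma\},$$

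and the problem is

$$\min_{x\in\mathbb X}\Big\{f_\gamma(x):=\sup_{w\in\mathcal W_\gamma}\mathbb E[w\,h(x,\xi)]\Big\}.\tag{DRSP}$$

We write $S_\gamma$ for its set of optimal solutions and $f_\gamma^*$ for its optimal value. The two extreme levels give the nominal cost $f_0(x)=\mathbb E[h(x,\xi)]$ and the worst-case cost $f_\infty(x)=\operatorname{ess\,sup}h(x,\xi)$.

### 2.2 Assumptions, Conditions, and an Example

An *instance* is a choice of $(\Omega,\mathbb P_0,\mathbb X,h)$ that satisfies the following assumptions.

**(A1)** $\mathbb X\subset\mathbb R^n$ is nonempty, compact, and convex; $h(\cdot,\xi)$ is convex for each $\xi$; and $x\mapsto h(x,\cdot)$ is continuous from $\mathbb X$ into $L^\infty(\mathbb P_0)$.

**(A2)** $h\ge0$.

Assumption (A2) makes ratios of costs meaningful. Adding a constant to $h$ does not change $S_\gamma$, so costs may be measured from any lower bound.

The divergences of Cressie and Read (1984) are

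$$\phi_k(t):=\frac{t^k-kt+k-1}{k(k-1)},\qquad\text{with}\qquad\phi_k'(t)=\frac{t^{k-1}-1}{k-1}.$$

The limiting cases are $\phi_0(t)=t-1-\log t$ and $\phi_1(t)=t\log t-t+1$, for which $\phi_1'(t)=\log t$. Our sharp results concern three conditions.

**(C1)** $\phi(t)=|t-1|$, the variation distance.

**(C2)** $\phi=\phi_k$ with $k<1$. We then put $d:=1/(1-k)$.

**(C3)** $\phi=\phi_k$ with $k\ge1$.

Condition (C1) gives the ambiguity set of Rahimian et al. (2017), for which all levels $\gamma\ge2$ coincide. Condition (C2) covers Neyman's $\chi^2$ ($k=-1$), the Burg entropy ($k=0$), and the Hellinger distance ($k=1/2$). Condition (C3) covers the Kullback–Leibler divergence ($k=1$) and Pearson's $\chi^2$ ($k=2$).

**Example 1 (Two products with a shared capacity).** Fix $0<s<1$ and $0<\delta<\min\{s,1-s\}$. Two products sell at price $1$ and have unit purchase costs $s$ and $\delta$. The feasible set is $\mathbb X=\{x\in\mathbb R_+^2:x_1+x_2\le1\}$. The demand vector equals $(1,1)$, $(1,0)$, or $(0,0)$, with nominal probabilities $1-s$, $s-\delta/2$, and $\delta/2$. The cost is the shortfall from the largest possible profit, $1-\delta$:

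$$h(x,\xi)=1-\delta+sx_1+\delta x_2-\min\{x_1,\xi_1\}-\min\{x_2,\xi_2\}.\tag{1}$$

Assumptions (A1) and (A2) hold. ■

## 3 Characterization of Achievable Guarantees

### 3.1 Definitions and Preliminaries

**Definition 1.** *An instance admits the guarantee $(a,b)\in[1,\infty)^2$ if, for every $y\in\mathbb X$, there are $\gamma\in[0,\infty]$ and $x\in S_\gamma$ such that*

$$f_0(x)\le a f_0(y)\quad\text{and}\quad f_\infty(x)\le b f_\infty(y).\tag{2}$$

*Let $\mathcal G_\phi$ be the set of guarantees admitted by all instances. The price of compromise is $\kappa_\phi:=\inf\{\kappa:(\kappa,\kappa)\in\mathcal G_\phi\}$, with $\inf\emptyset=\infty$.*

A related requirement is that no DRSP solution can be improved by more than these factors in both costs at once:

$$f_0(x)\le a f_0(y)\quad\text{or}\quad f_\infty(x)\le b f_\infty(y),\qquad\text{for all }\gamma,\ x\in S_\gamma,\ y\in\mathbb X.\tag{3}$$

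Because the optimal solutions form a connected set, (3) is enough for (2).

**Proposition 1.** *Suppose Assumptions (A1) and (A2) hold, and let $a,b\ge1$.*

*(i) An instance that satisfies (3) admits the guarantee $(a,b)$.*

*(ii) Every instance with $n=1$ admits the guarantee $(1,1)$.*

Part (ii) explains why no loss is visible in the single-product newsvendor, whatever the divergence.

### 3.2 Guarantees and Discussion

**Theorem 1.** *Consider (DRSP) under Assumptions (A1) and (A2) and Condition (C1). Then*

$$\mathcal G_\phi=\{(a,b)\in[1,\infty)^2:\ as^2+b(1-s)\ge1\ \text{ for all }s\in[0,1]\},\tag{4}$$

*and $\kappa_\phi=4/3$. Each pair in (4) satisfies (3) on every instance. Each other pair in $[1,\infty)^2$ fails on Example 1 for suitable $s$ and $\delta$.*

**Remark 1.** The region (4) consists of the pairs with $b\ge2$ and $a\ge1$, together with those with $1<b<2$ and $a\ge b^2/(4(b-1))$. Thus some level always matches the nominal cost of a given decision with at most twice its worst-case cost. Matching its worst-case cost, however, can raise the nominal cost by an unbounded factor.

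**Remark 2.** In Example 1 with small $\delta$, the second product is almost free and sells with nominal probability $1-s$. It is nevertheless not stocked at any level of robustness. At low levels the DRSP slightly prefers the first product, and at high levels it slightly prefers to order nothing.

For smooth divergences, the worst-case density varies continuously with the cost, and its shape determines the guarantee.

**Theorem 2.** *Consider (DRSP) under Assumptions (A1) and (A2) and Condition (C2). Then*

$$\mathcal G_\phi=\{(a,b)\in[1,\infty)^2:\ as^d+b(1-s)(1-s^d)\ge1\ \text{ for all }s\in[0,1]\},\tag{5}$$

*and*

$$\kappa_\phi=\Big[1-d\,(d+1)^{-1-1/d}\Big]^{-1}.\tag{6}$$

*Each pair in (5) satisfies (3) on every instance. Each other pair in $[1,\infty)^2$ fails on an instance with three scenarios, linear costs, and a triangle as feasible set.*

**Remark 3.** For the Burg entropy, $d=1$. After replacing $s$ by $1-s$, the inequality in (5) reads $bs^2+a(1-s)\ge1$, which is (4) with $a$ and $b$ exchanged. The two divergences therefore have the same price but opposite strengths. The variation distance guarantees $(1,2)$, and the Burg entropy guarantees $(2,1)$.

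**Remark 4.** Setting $b=1$ in (5) gives $a\ge\sup_{0<s\le1}(1-s+s^{1-d})$. This supremum is finite exactly when $k\le0$. No pair with $a=1$ belongs to (5).

## 4 Characterization of Divergences with a Finite Price

The constant (6) tends to $1$ as $k\to-\infty$ and to infinity as $k\uparrow1$. The next theorem locates the boundary for all divergences. Let $c_\phi:=\lim_{t\to\infty}\phi(t)/t$.

**Theorem 3.** *Consider (DRSP) under Assumptions (A1) and (A2), with $\phi$ as in Section 2.1.*

*(i) If $c_\phi<\infty$, then $\kappa_\phi\le\max\{4,\ (c_\phi+2\phi(1/2))/\phi(2)\}$.*

*(ii) If $c_\phi=\infty$, then $\mathcal G_\phi=\emptyset$. Each pair $(a,b)$ fails on an instance with three scenarios and linear costs.*

Part (ii) uses a scenario of very small nominal probability. An empirical distribution limits how small that probability can be. Let $\kappa_N$ denote the price of compromise over instances with $N$ equally likely scenarios.

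**Theorem 4.** *Consider (DRSP) under Assumptions (A1) and (A2) and Condition (C3). For fixed $k$, as $N\to\infty$,*

$$\kappa_N\sim\begin{cases}\dfrac{\log N}{\log\log N},&k=1,\\[3mm]\dfrac{\big((k-1)^2N\big)^{(k-1)/(2k-1)}}{2k-1},&k>1.\end{cases}$$

**Remark 5.** In Theorems 1–4, the upper bounds hold in every decision dimension, and the lower bounds use two-dimensional feasible sets. In view of Proposition 1(ii), the full loss appears as soon as there is a second decision variable.

## 5 Regrets at the Indifference Level

We extend the regrets of Rahimian et al. (2017) to all feasible decisions by setting

$$\mathrm{NR}(x):=f_0(x)-f_0^*,\qquad \mathrm{WR}(x):=f_\infty(x)-f_\infty^*.$$

Their indifferent-to-distribution level is the smallest level whose optimal solution has equal regrets. The next theorem compares any such solution with all feasible decisions. Let $R(y):=\operatorname{ess\,sup}h(y,\xi)-\operatorname{ess\,inf}h(y,\xi)$.

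**Theorem 5.** *Consider (DRSP) under Assumptions (A1) and (A2).*

*(i) Under Condition (C1), some level has an optimal solution $x$ with $\mathrm{NR}(x)=\mathrm{WR}(x)$. Every such $x$ satisfies*

$$\mathrm{NR}(x)\le\max\{\mathrm{NR}(y),\mathrm{WR}(y)\}+\tfrac14R(y)\qquad\text{for all }y\in\mathbb X.$$

*(ii) Under Condition (C1) or (C2), if $f_0^*>0$, some level has an optimal solution $x$ with $f_0(x)/f_0^*=f_\infty(x)/f_\infty^*$. For every such $x$, the common ratio is at most*

$$\kappa_\phi\,\min_{y\in\mathbb X}\max\{f_0(y)/f_0^*,\ f_\infty(y)/f_\infty^*\}.$$

*(iii) Under Condition (C1), no other choice of level improves these constants. In Example 1 with $s=1/2$, the order $y=(0,1)$ has $R(y)=1$, both regrets at most $\delta$, and both ratios equal to $1/(1-\delta)$. Every optimal solution at every level has a regret of at least $(1-\delta)/4$ and a ratio of at least $4/3$.*

## 6 Numerical Illustration

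Table 1 evaluates Example 1 under the variation distance with $s=1/2$ and $\delta=0.01$, using formula (9) in the Appendix. At $\gamma=0.99$, every order $(x_1,0)$ is optimal, including the one with equal regrets. The last order in the table has far smaller regrets than that one and is never selected.

Table 1: Costs and regrets in Example 1.

| Order | Optimal at | Nominal cost | Worst-case cost | NR | WR |
|---|---|---|---|---|---|
| $(1,0)$ | $\gamma\le0.99$ | 0.495 | 1.490 | 0 | 0.500 |
| $(0.497,0)$ | $\gamma=0.99$ | 0.744 | 1.239 | 0.249 | 0.249 |
| $(0,0)$ | $\gamma\ge0.99$ | 0.990 | 0.990 | 0.495 | 0 |
| $(0,1)$ | no level | 0.500 | 1.000 | 0.005 | 0.010 |

Table 2 applies Theorems 1–4 to common divergences.

Table 2: Guarantees under Assumptions (A1) and (A2).

| Divergence | Price $\kappa_\phi$ | Least $b$ with $a=1$ | Least $a$ with $b=1$ |
|---|---|---|---|
| Variation distance | $4/3$ | $2$ | none |
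| Neyman's $\chi^2$ | $27/23$ | none | $5/4$ |
| Burg entropy | $4/3$ | none | $2$ |
| Hellinger | $3\sqrt3/(3\sqrt3-2)$ | none | none |
| Kullback–Leibler | $\infty$; $\kappa_N\sim\log N/\log\log N$ | none | none |
| Pearson's $\chi^2$ | $\infty$; $\kappa_N\sim N^{1/3}/3$ | none | none |

## 7 Conclusions and Future Research

We measured how closely the solutions of a DRSP, taken over all levels, approximate the efficient frontier between nominal and worst-case cost. For convex problems with bounded nonnegative costs, the main findings are these.

- Tuning the level is fully efficient with one decision variable, but need not be with two.
- The variation distance and the Burg entropy lose at most a factor of $4/3$, and this is sharp. The former can preserve the nominal cost, and the latter the worst-case cost.
- Divergences of superlinear growth admit no uniform guarantee.
- Under the variation distance, equalizing the regrets attains the best possible constants in Theorem 5.

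These criteria concern only the trade-off between the two costs, and statistical considerations may rank the divergences differently. The sharp price for uncapacitated multi-product newsvendors remains open, since Example 1 relies on the shared capacity. Integer decisions and Wasserstein ambiguity sets are also not covered.

## A Appendix

### A.1 Proofs of Section 3 (Characterization of Achievable Guarantees)

#### A.1.1 Notation and Preliminary Results

For a bounded random variable $X$, put $\rho_\gamma(X):=\sup_{w\in\mathcal W_\gamma}\mathbb E[wX]$ and $M(X):=\operatorname{ess\,sup}X$. The functional $\rho_\gamma$ is monotone, positively homogeneous, and $1$-Lipschitz on $L^\infty$. It commutes with adding constants and satisfies $\mathbb EX\le\rho_\gamma(X)\le M(X)$. On a finite space we discard scenarios of probability zero.

We use three simple observations.

*Aggregation.* If $X$ is constant on the cells of a finite partition, then $\rho_\gamma(X)$ equals its value on the finite space of cells. Indeed, averaging $w$ over each cell preserves $\mathbb E[wX]$ and, by Jensen's inequality, does not increase $\mathbb E[\phi(w)]$.

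*Contamination.* Suppose $\mathcal W_\gamma$ contains $w_A:=1-\epsilon+\epsilon\mathbf 1_A/\mathbb P_0(A)$ whenever $\mathbb P_0(A)>0$. Taking $A=\{X>M(X)-\eta\}$ and letting $\eta\downarrow0$ gives

$$\rho_\gamma(X)\ge(1-\epsilon)\mathbb EX+\epsilon M(X).\tag{7}$$

*Normalization.* To verify (3), we write $X=h(x,\cdot)$ and $Y=h(y,\cdot)$. If $\gamma\in\{0,\infty\}$, then (3) follows from optimality of $x$. If $M(Y)=0$, it follows from $\mathbb EX\le\rho_\gamma(X)\le\rho_\gamma(Y)=0$. We may therefore take $0<\gamma<\infty$ and scale the costs so that $M(Y)=1$. With $p:=\mathbb EY$, a violation of (3) then means

$$0\le Y\le1,\qquad \mathbb EX>ap,\qquad M(X)>b.\tag{8}$$

**Lemma 1.** *Under Assumption (A1), the set $\Gamma:=\{(\gamma,x):\gamma\in[0,\infty],\ x\in S_\gamma\}$ is compact and connected.*

*Proof.* We first show that $f_\gamma(x)$ is jointly continuous. By the Lipschitz property and (A1), it suffices to show that $\gamma\mapsto\rho_\gamma(X)$ is continuous for fixed $X$. This function is bounded, nondecreasing, and concave on $[0,\infty)$, so only the two endpoints need attention.

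For $0<\eta<1$, convexity of $\phi$ gives $|t-1|\le\eta+C_\eta\phi(t)$, where $C_\eta=\eta/\min\{\phi(1-\eta),\phi(1+\eta)\}$. Hence $\rho_\gamma(X)-\mathbb EX\le(\eta+C_\eta\gamma)\|X\|_\infty$, which proves continuity at $0$.

With $\epsilon=1-\eta$ and $A=\{X>M(X)-\eta\}$, the density $w_A$ has finite divergence, and $\mathbb E[w_AX]\to M(X)$ as $\eta\downarrow0$. This proves continuity at $\infty$.

It follows that $\Gamma$ is compact and that each $S_\gamma$ is nonempty and convex. Suppose $\Gamma$ were the disjoint union of two nonempty closed sets. Each fiber $\{\gamma\}\times S_\gamma$ would lie in one of them. Their projections would then split $[0,\infty]$ into two disjoint nonempty compact sets, which is impossible. ■

*Proof of Proposition 1.* (i) Fix $y$. The two inequalities in (2) define closed subsets of $\Gamma$, and these cover $\Gamma$ by (3). The first contains $\{0\}\times S_0$ and the second contains $\{\infty\}\times S_\infty$. By Lemma 1 they intersect.

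(ii) The projection of $\Gamma$ onto $\mathbb X$ is a compact interval that contains minimizers of $f_0$ and $f_\infty$. Its point $x$ nearest to $y$ lies between $y$ and each of these minimizers. Convexity gives $f_0(x)\le f_0(y)$ and $f_\infty(x)\le f_\infty(y)$. ■

#### A.1.2 Proof of Theorem 1

Put $\epsilon=\min\{\gamma/2,1\}$. Since $\mathbb E|w_A-1|\le2\epsilon\le\gamma$, inequality (7) holds. Every $w\in\mathcal W_\gamma$ has $\mathbb E(w-1)_+\le\epsilon$. Therefore $\rho_\gamma(Y)\le\min\{1,\mathbb EY+\epsilon\}$ whenever $0\le Y\le1$.

*Sufficiency.* Let $(a,b)$ belong to the right-hand side of (4), and put $s=1-\epsilon$. We claim that

$$\min\{1,p+\epsilon\}\le sap+\epsilon b\qquad\text{for all }p\ge0.$$

For $p\ge s$, the right-hand side is at least $as^2+b(1-s)\ge1$. On $[0,s]$, both sides are affine in $p$, and the inequality also holds at $p=0$ because $b\ge1$. This proves the claim. Optimality of $x$ now gives

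$$s\,\mathbb EX+\epsilon M(X)\le\rho_\gamma(X)\le\rho_\gamma(Y)\le sap+\epsilon b,$$

which rules out (8). Thus (3) holds, and Proposition 1(i) applies.

*Necessity.* Suppose $a,b\ge1$ and $as^2+b(1-s)<1$ for some $s\in[0,1]$. Then $0<s<1$. Consider Example 1 with this $s$. The three scenario costs are $H$, $H+x_2$, and $H+x_2+x_1$, where

$$H=1-\delta-(1-s)x_1-(1-\delta)x_2.$$

Over the ambiguity set, scenarios 2 and 3 together have probability at most $\min\{1,s+\epsilon\}$, and scenario 3 has probability at most $\min\{1,\delta/2+\epsilon\}$. Both bounds are attained by moving as much mass as allowed to scenario 3, first from scenario 1 and then from scenario 2. Hence

$$f_\gamma(x)=1-\delta+c_1x_1+c_2x_2,\qquad\begin{aligned}c_1&=\min\{1,\delta/2+\epsilon\}-1+s,\\c_2&=\min\{1,s+\epsilon\}-1+\delta.\end{aligned}\tag{9}$$

If $\epsilon\le1-s$, then $c_2\ge c_1+\delta/2$. If $\epsilon\ge1-s$, then $c_2=\delta>0$. In either case every optimal solution has $x_2=0$. For such solutions,

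$$f_0(x)=1-\delta-(1-s-\delta/2)x_1,\qquad f_\infty(x)=1-\delta+sx_1,\tag{10}$$

and so $sf_0(x)+(1-s)f_\infty(x)\ge1-\delta$.

The order $y=(0,1)$ has $f_0(y)=s$ and $f_\infty(y)=1$. Thus (2) would imply $as^2+b(1-s)\ge1-\delta$, which is false for small $\delta$.

Finally, $\min_{s\in[0,1]}(s^2+1-s)=3/4$, so $\kappa_\phi=4/3$. ■

#### A.1.3 Preliminary Results for Theorem 2

Lemma 2 reduces the upper bound to finite spaces, and Lemma 3 records the optimality conditions there. Lemma 4 supplies the instances for the lower bounds in Theorems 2 and 4.

**Lemma 2.** *If $(a,b)$ satisfies (3) on every instance with finite $\Omega$, then it does so on every instance.*

*Proof.* Suppose $x\in S_\gamma$, $\mathbb EX>a\,\mathbb EY$, and $M(X)>bM(Y)$. Choose $\delta>0$ so that both strict inequalities persist with $Y':=Y+\delta$ in place of $Y$. By convexity of $h$ and optimality of $x$, for $0\le t\le1$,

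$$\rho_\gamma((1-t)X+tY')\ge f_\gamma((1-t)x+ty)+t\delta\ge\rho_\gamma(X)+t\delta.$$

Take nonnegative simple functions $X_\eta$ and $Y_\eta$ within $\eta$ of $X$ and $Y'$ in $L^\infty$. By aggregation, the cost $(1-t)X_\eta+tY_\eta$ with decision $t\in[0,1]$ defines a finite instance. Any optimal $t_\eta$ at level $\gamma$ satisfies

$$\rho_\gamma(X)+t_\eta\delta-\eta\le\rho_\gamma(X_\eta)\le\rho_\gamma(X)+\eta.$$

Thus $t_\eta\le2\eta/\delta$, and the cost of $t_\eta$ converges to $X$ in $L^\infty$. For small $\eta$, the solution $t_\eta$ and the competitor $t=1$ violate (3). ■

**Lemma 3.** *Let $\Omega$ be finite, $\phi=\phi_k$, and $0\le\gamma<\infty$.*

*(i) For each $x\in S_\gamma$ there is $w\in\mathcal W_\gamma$ with $f_\gamma(x)=\mathbb E[wh(x,\xi)]\le\mathbb E[wh(y,\xi)]$ for all $y\in\mathbb X$.*

*(ii) Suppose $\gamma>0$, $w$ attains $\rho_\gamma(X)$, and $\mathbb E[wX]<M(X)$. Then there are $\lambda>0$ and $\mu\in\mathbb R$ such that*

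$$X=\mu+\lambda\phi'(w)\ \text{ where }w>0,\qquad X\le\mu+\lambda\phi'(0+)\ \text{ where }w=0.\tag{11}$$

*In particular, $w>0$ everywhere if $k\le1$.*

*Proof.* (i) A continuous convex-concave function on a product of nonempty compact convex sets has a saddle point (Rockafellar, 1970, Corollary 37.6.2). Apply this to $\mathbb E[wh(x,\xi)]$ on $\mathbb X\times\mathcal W_\gamma$. The resulting $w$ forms a saddle point with every $x\in S_\gamma$.

(ii) The density $1$ is a Slater point in the interior of the domain of the divergence. By the Kuhn–Tucker theorem (Rockafellar, 1970, Theorems 28.1 and 28.2), there are $\lambda\ge0$ and $\mu$ such that each $w_i$ maximizes $t(X_i-\mu)-\lambda\phi(t)$ over $\operatorname{dom}\phi$.

If $\lambda=0$, then $X\le\mu$ with equality where $w>0$. This gives $\mathbb E[wX]=M(X)$, contrary to assumption. Hence $\lambda>0$, and (11) is the first-order condition. For $k\le1$ we have $\phi'(0+)=-\infty$, which excludes $w_i=0$. ■

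**Lemma 4.** *Let $\phi=\phi_k$. Consider three scenarios with positive probabilities $1-p-\pi$, $p$, and $\pi$, and a density $v$ with $0<v_1<v_2<v_3$. Define*

$$G:=pv_2,\qquad Z:=\frac{\phi'(v)-\phi'(v_1)}{\phi'(v_3)-\phi'(v_1)}=(0,z,1).$$

*Suppose $a,b\ge1$ satisfy*

$$G>b\,\mathbb E[vZ]\qquad\text{and}\qquad G>ap+b\big(\mathbb E[vZ]-\mathbb EZ\big).\tag{12}$$

*Then the instance with $\mathbb X=\{X\in\mathbb R_+^3:\mathbb E[vX]=G\}$ and $h(X,i)=X_i$ does not admit the guarantee $(a,b)$.*

*Proof.* The decision $Y=(0,1,0)$ is feasible, with $\mathbb EY=p$ and $M(Y)=1$. Let $X\in S_\gamma$ satisfy $M(X)\le b$. It suffices to show that $\mathbb EX>ap$. Put $\bar\gamma:=\mathbb E[\phi(v)]\in(0,\infty)$.

*Case 1: $\gamma\ge\bar\gamma$.* The constant vector $G$ is feasible, so

$$G=\mathbb E[vX]\le\rho_{\bar\gamma}(X)\le\rho_\gamma(X)\le G.$$

Thus $v$ attains $\rho_{\bar\gamma}(X)$. Since $v>0$, either $X$ is constant or Lemma 3(ii) applies. In both cases $X=\alpha+\beta Z$ with $\beta\ge0$. Here $\alpha=X_1\ge0$, so $\beta\le M(X)\le b$.

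The vectors $v$ and $Z$ are similarly ordered, so $\mathbb E[vZ]\ge\mathbb EZ$. By (12),

$$\mathbb EX=G-\beta\big(\mathbb E[vZ]-\mathbb EZ\big)>ap.$$

*Case 2: $\gamma<\bar\gamma$.* We show that $X\le M(X)Z$. This gives $G=\mathbb E[vX]\le b\,\mathbb E[vZ]$, contrary to (12), so the case cannot occur.

Take $w$ from Lemma 3(i). Then $w\ne v$, and so $t:=\min_iw_i/v_i<1$. Since $X$ minimizes $\mathbb E[wX]$ over $\mathbb X$, it vanishes wherever $w_i>tv_i$. Moreover, $tG=\rho_\gamma(X)\ge\mathbb EX>0$, so $t>0$ and $w>0$.

If $\gamma=0$, then $w=1$ and $X$ is supported on scenario 3, which gives $X\le M(X)Z$.

Now let $\gamma>0$. Choose $j$ with $w_j>v_j$. Then $X_j=0$, so $X$ is not constant, and (11) gives $X=\lambda(\phi'(w)-\phi'(w_j))$. Where $X_i>0$ we have $w_i=tv_i$. Where $X_i=0$ we have $w_j=w_i\ge tv_i$. Consequently,

$$X=\lambda\big(\phi'(tv)-\phi'(w_j)\big)_+=\lambda t^{k-1}\big(\phi'(v)-\phi'(w_j/t)\big)_+=\beta(Z-\theta)_+$$

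for some $\beta>0$ and $\theta$. We have $\theta\ge0$ because $w_j/t>v_1$, and $\theta<1$ because $X\ne0$. Hence $X\le\beta(1-\theta)Z=M(X)Z$. ■

#### A.1.4 Proof of Theorem 2

*Sufficiency.* Let $(a,b)$ belong to the right-hand side of (5). By Lemma 2 and Proposition 1(i), it suffices to rule out (8) on a finite space. Suppose (8) holds, and take $w$ from Lemma 3(i). Then

$$\mathbb E[wX]\le\mathbb E[wY]\le1<M(X),$$

so (11) holds with $w>0$.

Here $\phi'(t)=d(1-t^{-1/d})$. With $\tau:=\mu+\lambda d$, equation (11) becomes $\tau-X=\lambda d\,w^{-1/d}$. In particular, $\tau>M(X)>b$. Define

$$\sigma:=1-X/\tau\in(0,1],\qquad w_0:=(\lambda d/\tau)^d.$$

Then $w\sigma^d=w_0$ and $X\ge b(1-\sigma)$. By (5) and $0\le Y\le1$, in every scenario,

$$Y\le Y\big[a\sigma^d+b(1-\sigma)(1-\sigma^d)\big]\le a\sigma^dY+(1-\sigma^d)X.$$

Multiplying by $w$ and taking expectations yields

$$0\le\mathbb E[wY]-\mathbb E[wX]\le w_0\,(ap-\mathbb EX)<0,$$

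a contradiction.

*Necessity.* Suppose $a,b\ge1$ and

$$as^d+b(1-s)(1-s^d)<1\tag{13}$$

for some $s\in[0,1]$. Then $0<s<1$. Also $b(1-s)<1$, since otherwise the left-hand side would be at least $s^d+(1-s^d)=1$.

For small $\eta>0$, apply Lemma 4 with

$$p=\eta,\qquad \pi=\eta^{d+2},\qquad v=c\,(1,\ s^{-d},\ \eta^{-d}),$$

where $c$ makes $\mathbb Ev=1$. Then $z=(1-s)/(1-\eta)$. As $\eta\downarrow0$, we have $c\to1$ and

$$G/p\to s^{-d},\qquad \mathbb E[vZ]/p\to s^{-d}(1-s),\qquad \mathbb EZ/p\to1-s.$$

After division by $p$, the two conditions in (12) become, in the limit, $b(1-s)<1$ and (13). Both therefore hold for small $\eta$, and $(a,b)\notin\mathcal G_\phi$.

For $a=b=\kappa$, the inequality in (5) reads $\kappa(1-s+s^{d+1})\ge1$. The bracket is minimized at $s=(d+1)^{-1/d}$, which gives (6). ■

### A.2 Proofs of Section 4 (Characterization of Divergences with a Finite Price)

#### A.2.1 Proof of Theorem 3

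(i) Put $K:=c_\phi+2\phi(1/2)$, $C:=\max\{4,K/\phi(2)\}$, and $\epsilon:=\min\{1/2,\gamma/K\}$. All slopes of $\phi$ are at most $c_\phi$, and $\phi(1-\epsilon)\le2\epsilon\phi(1/2)$. Hence

$$\mathbb E[\phi(w_A)]\le\phi(1-\epsilon)+c_\phi\epsilon\le K\epsilon\le\gamma,$$

so (7) holds.

Let $0\le Y\le1$ have mean $p$. We claim that $\rho_\gamma(Y)\le C((1-\epsilon)p+\epsilon)$. If $\epsilon=1/2$, this follows from $\rho_\gamma(Y)\le1$. Otherwise $\gamma=K\epsilon$. Convexity gives $t\le2+\phi(t)/\phi(2)$ for all $t\ge0$, so $\rho_\gamma(Y)\le2p+K\epsilon/\phi(2)$, and the claim follows.

Together with (7) and $\rho_\gamma(X)\le\rho_\gamma(Y)$, the claim rules out (8) for $a=b=C$. Proposition 1(i) completes the proof.

(ii) It suffices to show that $(C,C)$ fails for each $C\ge1$. Take three scenarios with probabilities $1-p-\pi$, $p$, and $\pi$, where $p=1/(20C)$. Let $h(X,i)=X_i$, and let $\mathbb X$ be the convex hull of

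$$A=(0,0,10C),\qquad B=(\tfrac12,\tfrac12,\tfrac12),\qquad Y=(0,1,0).$$

Suppose $X\in\mathbb X$ has $\mathbb EX\le Cp=1/20$ and $M(X)\le C$. Its weights on $A$ and $B$ are then at most $1/10$ each, so $X\ge\frac45Y$. We show that, for small $\pi$, no such $X$ is optimal at any level.

Consider the density equal to $3/(4p)$ in scenario 2 and to $1/(4(1-p))$ elsewhere. Its divergence $\gamma_0$ is finite and does not depend on $\pi$. For $\gamma\ge\gamma_0$, it gives $\rho_\gamma(X)\ge3/5>\rho_\gamma(B)$.

For $\gamma<\gamma_0$, we have $\rho_\gamma(X)\ge4p/5$, whereas

$$\rho_\gamma(A)\le10C\,\sup\{q\in[0,1]:\pi\phi(q/\pi)\le\gamma_0\}.$$

Since $\phi(t)/t\to\infty$, this supremum tends to $0$ as $\pi\downarrow0$. For small $\pi$, therefore, $A$ is strictly better than $X$ at all these levels. ■

#### A.2.2 Proof of Theorem 4

For $N\ge2$, define

$$\Lambda_N:=\min_{1<u\le r\le N}\Big\{\frac1{u-1}+\frac{r-1}N+\frac{\phi'(u)}{\phi'(r)}\Big\}>0.\tag{14}$$

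*Step 1: $\kappa_N\le2+1/\Lambda_N$.* Suppose (8) holds with $a=b=\kappa\ge1$. We show that $\kappa\le2+1/\Lambda_N$. Every larger $\kappa$ then satisfies (3), and Proposition 1(i) applies.

Take $w$ from Lemma 3(i). As before, $\mathbb E[wX]\le\mathbb E[wY]\le1<M(X)$, so (11) holds. For $k\ge1$, the function $t\phi'(t)$ is convex and vanishes at $1$. By Jensen's inequality,

$$\mu\le\mu+\lambda\mathbb E[w\phi'(w)]=\mathbb E[wX]\le1.$$

Let $j$ be a scenario with $X_j=M(X)$, and put $r:=w_j$. Since $X_j>\mu$, relation (11) gives $1<r=\max_iw_i\le N$ and $\lambda\ge(\kappa-1)/\phi'(r)$. It also gives $(w-1)(X-\mu)\ge\lambda(w-1)\phi'(w)$ in every scenario, with $\phi'(0)$ read as $\phi'(0+)$. Therefore

$$\mathbb E[(w-1)Y]\ge\mathbb E[wX]-p=\mathbb EX-p+\mathbb E[(w-1)(X-\mu)]\ge(\kappa-1)D,\tag{15}$$

where

$$D:=p+\frac{\mathbb E[(w-1)\phi'(w)]}{\phi'(r)}.$$

Each scenario contributes a nonnegative amount to the last expectation, and scenario $j$ contributes $(r-1)/N>0$ to $D$.

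Let $J:=\{i\ne j:w_i>1\}$ and $q:=\mathbb E[(w-1)Y\mathbf 1_J]\le1$. For $i\in J$, evaluate the objective in (14) at $(w_i,r)$, multiply by $(w_i-1)Y_i/N$, and sum. This gives

$$\Lambda_Nq\le p+q\,\frac{r-1}N+\frac{\mathbb E[(w-1)\phi'(w)\mathbf 1_J]}{\phi'(r)}\le D.$$

Thus $\mathbb E[(w-1)Y]\le q+(r-1)/N\le D/\Lambda_N+D$. Comparison with (15) completes the step.

*Step 2: evaluation of $\Lambda_N$.* Let $L_N$ be the reciprocal of the expression in Theorem 4, and put $m:=k-1$. Define

$$u_N:=\begin{cases}\log N,&k=1,\\ m^{-1}(m^2N)^{m/(2m+1)},&k>1,\end{cases}\qquad r_N:=N/u_N.$$

Then $u_N\to\infty$ and $r_N/u_N\to\infty$. Substitution gives

$$\frac2{u_N}+\frac{\phi'(u_N)}{\phi'(r_N)}\sim L_N.\tag{16}$$

Hence $\Lambda_N\le(1+o(1))L_N$, which tends to $0$.

For $k=1$, the objective in (14) is at least $1/u+\log u/\log N$. This expression is minimized at $u=\log N$, where it exceeds $L_N$.

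For $k>1$, the minimizers in (14) satisfy $r\ge u\to\infty$, because $\Lambda_N\to0$. At these points the objective equals $(1+o(1))(1/u+r/N+(u/r)^m)$. The arithmetic–geometric mean inequality with weights $m,m,1$ gives

$$\frac1u+\frac rN+\Big(\frac ur\Big)^m\ge(2m+1)\Big[\frac1{mu}\cdot\frac r{mN}\cdot\frac ur\Big]^{m/(2m+1)}=L_N.$$

In both cases $\Lambda_N\sim L_N$. Step 1 then gives $\kappa_N\le(1+o(1))/L_N$.

*Step 3: the lower bound.* Fix $0<\eta<1$. In Lemma 4, take

$$\pi=\frac1N,\qquad p=\frac{\lfloor(1-\eta)N/u_N\rfloor}N,\qquad v_2=u_N,\qquad v_3=r_N,$$

and determine $v_1$ from $\mathbb Ev=1$. Then $G=pu_N\to1-\eta$ and $\pi v_3=1/u_N\to0$. Hence $v_1\to\eta$, and $v$ is admissible for large $N$.

Since $\phi'(v_1)$ stays bounded while $\phi'(u_N)\to\infty$, we have $z\sim\phi'(u_N)/\phi'(r_N)$. By (16),

$$p+\mathbb E[vZ]=p+Gz+\frac1{u_N}\le\frac2{u_N}+z\sim L_N.$$

Both conditions in (12) hold for $a=b=\kappa$ whenever $1\le\kappa<G/(p+\mathbb E[vZ])$. The three probabilities are multiples of $1/N$. By aggregation, splitting the scenarios into $N$ equally likely ones leaves every $f_\gamma$ unchanged. Therefore $\liminf_N\kappa_NL_N\ge1-\eta$, and we let $\eta\downarrow0$. ■

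### A.3 Proof of Section 5 (Regrets at the Indifference Level)

*Proof of Theorem 5.* (i) The continuous function $\mathrm{NR}-\mathrm{WR}$ is nonpositive on $S_0$ and nonnegative on $S_\infty$. By Lemma 1, it vanishes at some optimal solution.

Let $x\in S_\gamma$ be any such solution, and put $\epsilon=\min\{\gamma/2,1\}$. For $0\le Y\le1$ with mean $p$, the bound at the start of Section A.1.2 gives

$$\rho_\gamma(Y)-(1-\epsilon)p-\epsilon\le\min\{(1-\epsilon)(1-p),\ \epsilon p\}\le\tfrac14.$$

The last inequality holds because the product of the two terms is at most $1/16$. Shifting and scaling $h(y,\cdot)$ to have essential infimum $0$ and essential supremum $1$, we obtain

$$f_\gamma(y)\le(1-\epsilon)f_0(y)+\epsilon f_\infty(y)+R(y)/4.$$

This also holds trivially when $R(y)=0$. Combining it with (7) and $f_\gamma(x)\le f_\gamma(y)$ yields

$$(1-\epsilon)\mathrm{NR}(x)+\epsilon\,\mathrm{WR}(x)\le(1-\epsilon)\mathrm{NR}(y)+\epsilon\,\mathrm{WR}(y)+R(y)/4,$$

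and the claim follows.

(ii) Existence follows as in (i), using the function $f_0/f_0^*-f_\infty/f_\infty^*$. By Theorems 1 and 2, property (3) holds with $a=b=\kappa_\phi$. Either of its two alternatives gives the stated bound.

(iii) For $s=1/2$, every optimal solution has $x_2=0$, and (10) becomes

$$f_0(x)=(1-\delta)(1-x_1/2),\qquad f_\infty(x)=1-\delta+x_1/2.$$

Thus $f_0^*=(1-\delta)/2$ and $f_\infty^*=1-\delta$. The order $y=(0,1)$ has scenario costs $(0,1,1)$, so $f_0(y)=1/2$ and $f_\infty(y)=R(y)=1$. This gives the statements about $y$.

For every optimal $x$,

$$\mathrm{NR}(x)+\mathrm{WR}(x)=\frac{(1-\delta)(1-x_1)+x_1}2\ge\frac{1-\delta}2$$

and

$$\max\Big\{\frac{f_0(x)}{f_0^*},\frac{f_\infty(x)}{f_\infty^*}\Big\}\ge\max\Big\{2-x_1,\ 1+\frac{x_1}2\Big\}\ge\frac43.$$

Letting $\delta\downarrow0$ shows that neither constant can be reduced. ■
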